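# ONE TRIANGLE-ATTENTION BLOCK COMPUTES EXACT $C_4$ MOVE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent representation theorem states that a two-block Pairformer can output exact length-three path counts, and exact $C_4$ edge-flip costs, on all graphs of bounded order with one set of weights. Its proof simulates two matrix multiplications, decoding and re-encoding the first product before starting the second. We give a simpler proof without this intermediate stage. When the row and column attention of a single block are composed, their softmax denominators factor out of the resulting double sum. The leading digit of that sum gives the path count, up to a degree correction. One table lookup then produces the exact output. The argument proves the full theorem with one block, one head and hidden width seven.

## 1 INTRODUCTION

Networks on vertex pairs are now used to search for extremal graphs (Mehrabian et al., 2024). Anonymous (2026) train such a network, the triangle-attention Pairformer, to generate dense $C_4$-free graphs, and reuse it at larger orders. Their main theorem (Proposition 1, proved in their Appendix B.1) motivates this reuse: for each $N$, a single two-block network represents the cost of every edge flip in every graph with at most $N$ vertices.

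Two features account for most of that proof. First, attention returns averages, so two heads and a rational decoder are combined to recover a matrix product. Second, the product has to pass through layer normalization into another block. It is therefore re-encoded by a lookup table as a one-hot vector, and the normalization is tuned to make the codes linearly independent. Both steps can be omitted, because the averages can be composed as they are.

Our contributions are:

1. **A simpler proof.** One explicit formula for the pair state replaces the simulation of matrix multiplication. Layer normalization is handled by continuity on a finite set, and the output remains exact.
2. **Smaller depth and hidden width.** The construction uses one block, one head and one lookup table, where the earlier one uses two of each. Its hidden width is seven for every $N$, whereas one-hot codes grow with $N$.

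## 2 RELATED WORK

**Counting with pair networks.** The closest work is Anonymous (2026), whose proof is the only earlier one we know. We keep four of its ideas: adjacency as the attention bias, the diagonal as a way to expose the softmax denominator, subtraction of degenerate walks, and finite interpolation. We change how the counts are composed, using the column attention that their construction switches off. Broader expressivity results cover networks that multiply two pair features directly (Maron et al., 2019; Müller et al., 2024; Guichaoua & Laine, 2026). The Pairformer considered here has no such product of values. Müller & Morris (2024) undo attention normalization in each layer using degree embeddings, while we undo it once, at the end.

**Normalization and interpolation.** Padding states to have mean zero is standard (see, e.g., Rajaraman et al., 2024). Ni et al. (2026) make layer normalization nearly linear by appending large constant coordinates. We use the same principle, with the normalization's own $\epsilon$ as the dominant constant. Our lookup is the triangular ReLU construction of Zhang et al. (2017), which we reprove. Reading counts from digits in a large base is the classical Kronecker substitution.

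## 3 METHOD

### 3.1 THE MOVE COST

Let $G$ be a simple graph on $\{1,\dots,n\}$ with adjacency matrix $A$, degrees $d_i$ and $N_{C_4}(G)$ four-cycles. The search objective is

$$L_{C_4}(G)=\Big(\tbinom n2+1\Big)N_{C_4}(G)-|E(G)|.$$

For $i\ne j$, let $P_{ij}$ count the simple paths of length three from $i$ to $j$. No such path uses the pair $\{i,j\}$. When that edge is present, the paths correspond bijectively to the four-cycles through it. Toggling the pair therefore changes the objective by

$$\Delta_{ij}=(1-2A_{ij})\Big[\Big(\tbinom n2+1\Big)P_{ij}-1\Big]. \tag{1}$$

### 3.2 COMPOSING ROW AND COLUMN ATTENTION

Ignore layer normalization for the moment. With attention bias $A_{jk}\log\omega$, both passes of a block use the stochastic matrix $R_{ij}=\omega^{A_{ij}}/D_i$, where $D_i=\sum_k\omega^{A_{ik}}$. Row attention sends a channel $B$ to $BR^{\mathsf T}$, and column attention sends it to $RB$.

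The denominator $D_j$ introduced by the first pass is constant down column $j$, which is the direction in which the second pass averages. It therefore does not need to be removed in between. Starting from $B=A$, the two passes give a weighted count of sequences $i,k,l,j$, divided by $D_iD_j$. This leads to the following result.

**Proposition 1 (One block suffices).** *For each $N\ge2$, some Pairformer with one block, one head, hidden width seven and finite feedforward width outputs exactly $P_{ij}$ and $\Delta_{ij}$ at every pair of every graph with $2\le n\le N$ vertices. The same holds with two or more blocks.*

The two-block case gives the theorem of Anonymous (2026). Appendix A states the architecture, and Appendix B contains the complete proof.

## 4 CONCLUSION AND LIMITATIONS

The two attention passes of one block already carry all the information needed for a $C_4$ move. Decoding it only once simplifies the proof and makes the hidden width independent of $N$.

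**Limitations.** Like the original theorem, ours assumes exact arithmetic, asserts only that the feedforward width is finite, and makes no claim about training. Our bound on that width is exponential in $N^2$, while the tables in the earlier construction have polynomial size.

## A SPECIFICATION OF THE NETWORK

We use the architecture of Anonymous (2026, Appendix A), with one head and no dropout. A state is an array $Z\in\mathbb R^{n\times n\times d}$. The operator $\mathcal M$ zeros its diagonal, $Z^{\mathsf T}$ exchanges its vertex axes, and $\mathcal SZ=(Z+Z^{\mathsf T})/2$.

**Input and normalization.** We set the output of the time-conditioning network to zero. The initial state $Z^{(0)}$ then has zero diagonal, and each other entry is one of two freely chosen vectors, selected by $A_{ij}$. Each layer normalization has parameters $\gamma,\beta$ and acts on a pair vector by

$$\mathrm{LN}(u)=\gamma\odot\frac{u-\mu(u)\mathbf 1}{\sqrt{v(u)+\epsilon}}+\beta,\qquad \epsilon=10^{-5},$$

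where $\mu$ and $v$ are the mean and variance of the coordinates.

**Attention.** With $U=\mathrm{LN}(Z)$ and $\sigma$ the logistic function,

$$\alpha_{ijk}=\operatorname{softmax}_k\Big((W_QU_{ij})^{\mathsf T}W_KU_{ik}/\sqrt d+w_B^{\mathsf T}U_{jk}\Big),$$

$$\mathcal A(Z)_{ij}=W_O\Big[\sigma(W_GU_{ij}+b_G)\odot\sum_{k=1}^n\alpha_{ijk}W_VU_{ik}\Big]+b_O.$$

The softmax runs over all $n$ vertices, including $i$ and $j$.

**Block and readout.** A block contains separately parameterized operators $\mathcal A_{\rm r},\mathcal A_{\rm c}$ and a feedforward map $\mathcal F(Z)_{ij}=W_2\,\mathrm{ReLU}(W_1\mathrm{LN}(Z_{ij})+b_1)+b_2$. It computes

$$Z_1=\mathcal M[Z+\mathcal A_{\rm r}(Z)],\qquad Z_2=\mathcal M[Z_1+\mathcal A_{\rm c}(Z_1^{\mathsf T})^{\mathsf T}],$$

and returns $\mathcal{SM}[Z_2+\mathcal F(Z_2)]$. Thus the column pass updates $(i,j)$ with values from $(k,j)$ and biases from $(k,i)$. After $L$ blocks, the two logits per pair are $\mathcal{SM}[W_{\rm out}\mathrm{LN}(Z^{(L)})+b_{\rm out}]$.

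## B EXPRESSIVITY OF A SINGLE BLOCK

Fix $N\ge2$ and put $\omega=N^2$. Define two linear maps on $\mathbb R^6$ by

$$V_{\rm r}u=(0,0,u_1,u_2,0,0),\qquad V_{\rm c}u=(0,0,0,0,u_2,u_3).$$

Let $\nu:\mathbb R^6\to\mathbb R^6$ be a map, which will stand for layer normalization. Define arrays $x,y,z$ with zero diagonal by setting, for $i\ne j$,

$$
\begin{aligned}
x_{ij}&=(A_{ij},1,0,0,0,0),\\
y_{ij}&=x_{ij}+\sum_{l}\operatorname{softmax}_l\big([\nu(x_{jl})]_1\log\omega\big)\,V_{\rm r}\,\nu(x_{il}),\\
z_{ij}&=y_{ij}+\sum_{k}\operatorname{softmax}_k\big([\nu(y_{ki})]_1\log\omega\big)\,V_{\rm c}\,\nu(y_{kj}).
\end{aligned}\tag{2}
$$

Write $w_{ij}=\omega^{A_{ij}}$ and $D_i=\sum_kw_{ik}$. When $\nu$ is the identity, the softmax weights in the two passes are $w_{lj}/D_j$ and $w_{ik}/D_i$. Substitution gives

$$z_{ij}=\Big(A_{ij},\ 1,\ \frac{\sum_lA_{il}w_{lj}}{D_j},\ 1-\frac{w_{ij}}{D_j},\ 1-\frac{w_{ij}}{D_i},\ \frac{Q_{ij}}{D_iD_j}\Big),\qquad Q_{ij}=\sum_{k\ne j}\sum_l w_{ik}A_{kl}w_{lj}. \tag{3}$$

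**Theorem (exact path counts and move costs from one block).** For all integers $N\ge2$ and $L\ge1$, there is an $L$-block Pairformer with one head, hidden width $7$ and finite feedforward width such that, for every simple graph with $2\le n\le N$ and every $i\neq j$, the logits at $(i,j)$ are $(P_{ij},\Delta_{ij})$.

**Proof that the vector (3) determines the output.** Its first coordinate gives $A_{ij}$ and $w_{ij}$. Its last three then give $D_j$, $D_i$ and $Q_{ij}$. The base-$\omega$ digits of $D_i=d_i\omega+(n-d_i)$ give $d_i$ and $n$.

An ordered edge $(k,l)$ with $k\ne j$ contributes $\omega^2$ to $Q_{ij}$ if $i,k,l,j$ is a walk, and at most $\omega$ otherwise. There are fewer than $\omega$ ordered edges, so $\lfloor Q_{ij}/\omega^2\rfloor$ counts the walks $i,k,l,j$ with $k\ne j$. Such a walk fails to be a simple path exactly when $l=i$, which happens for $A_{ij}(d_i-1)$ of them. Hence

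$$P_{ij}=\lfloor Q_{ij}/\omega^2\rfloor-A_{ij}(d_i-1),$$

and equation (1) gives $\Delta_{ij}$.

**Realization of the attention passes.** Identify $\mathbb R^6$ with the mean-zero vectors of $\mathbb R^7$ by appending minus the sum of the coordinates. Variances are taken in $\mathbb R^7$. For $\delta>0$, give every layer normalization the parameters $\gamma=(\sqrt\epsilon/\delta)\mathbf 1$ and $\beta=0$. Then

$$\mathrm{LN}(\delta u)=\nu_\delta(u):=\frac{u}{\sqrt{1+\delta^2v(u)/\epsilon}}.$$

The map $\nu_\delta$ is a bijection from $\mathbb R^6$ onto $\{u:\delta^2v(u)<\epsilon\}$, with inverse $u\mapsto u/\sqrt{1-\delta^2v(u)/\epsilon}$. The formula for $\nu_\delta(u)$ is jointly continuous in $(\delta,u)$, including at $\delta=0$, where it is the identity.

Take $Z^{(0)}=\delta x$. In both attention passes, set $W_Q,W_K,W_G,b_G,b_O$ to zero, so that the gate equals $1/2$. Set $W_O=2\delta I$ and $w_B=(\log\omega)e_1$. Let $W_V$ act on mean-zero vectors as $V_{\rm r}$ in the row pass and as $V_{\rm c}$ in the column pass. Then $Z_1=\delta y$ and $Z_2=\delta z$, where $y,z$ are given by (2) with $\nu=\nu_\delta$.

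**Exact readout.** Let $p=(G,i,j)$ range over the finitely many inputs in the theorem, all orders together. Write $z_\delta(p)$ for the vector $z_{ij}$ computed with $\nu_\delta$, and put $f(p)=(P_{ij},\Delta_{ij},0,0,0,0)$. The first part of the proof shows that

$$f(p)\ne f(p')\quad\Longrightarrow\quad z_\delta(p)\ne z_\delta(p') \tag{4}$$

holds at $\delta=0$. Each $z_\delta(p)$ is continuous in $\delta$, so these finitely many inequalities persist for all small $\delta>0$. Fix such a $\delta$, small enough that also $\delta^2v(f(p))<\epsilon$ for every $p$.

The feedforward layer receives $\nu_\delta(z_\delta(p))$ after its normalization. This vector determines $z_\delta(p)$ by injectivity, and hence $f(p)$ by (4). The finite table

$$\nu_\delta(z_\delta(p))\ \longmapsto\ \delta\,\nu_\delta^{-1}(f(p))-\delta\,z_\delta(p) \tag{5}$$

is therefore well defined.

A two-layer ReLU network realizes any finite table. Choose a linear functional $\lambda$ taking distinct values $s_1<\dots<s_m$ on the table's distinct inputs, and choose $s_0<s_1$. The hidden units $\mathrm{ReLU}(\lambda(u)-s_{c-1})$, for $c=1,\dots,m$, evaluated at these inputs form a triangular matrix with positive diagonal. This matrix is invertible, so $W_2$ can be chosen to give the prescribed outputs.

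With the table (5), the residual update produces $\delta\,\nu_\delta^{-1}(f(p))$. This is symmetric in $i,j$, so $\mathcal{SM}$ preserves it. Any further blocks leave it unchanged when their $W_O,b_O,W_2,b_2$ are zero. The final normalization returns exactly $f(p)$, and the readout selects its first two coordinates. $\square$

**Scope.** For $N\ge4$, one block is the minimum, since without a block the logits depend only on $A_{ij}$. The dependence of the parameters on $N$ is also unavoidable. The final normalization makes the logits of any fixed network bounded, whereas $P_{ij}=(n-2)(n-3)$ in the complete graph.
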